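\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathit{MSE}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Partition}{\textsc{Partition}}

\title{Entropy-Constrained Adaptive Stochastic Quantization\\ with Unrestricted Values Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-Constrained Adaptive Stochastic Quantization (ECASQ) chooses the values to which a given vector is rounded without bias, trading the Mean Squared Error (MSE) against the entropy of the output. Ben Basat, Ben-Itzhak, Mitzenmacher, and Vargaftik solve its Lagrangian form in $O(p^2s+d)$ time for $d$ entries and at most $s$ values, provided that the values come from a list of $p$ candidates. No such list is needed if we give up either unbiasedness or the entropy term: both resulting problems are solvable over all real values in polynomial time.

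We show that the two requirements together make the problem NP-hard. This holds for real values and for $w$-bit integers, with no limit on the codebook size, and even with non-adjacent rounding or time-sharing. Under the Exponential Time Hypothesis, no algorithm runs in time $2^{o(d+w)}$. Thus, for the alphabet of all $p=2^w$ integers, the factor $p^2$ cannot be reduced to $p^{o(1)}$. The proof constructs inputs whose optimal codebooks contain a long chain of values that lie between the entries and interact through the entropy. We also show that a single codebook under a hard entropy budget is NP-hard to optimize even when the candidates are the input entries.
\end{abstract}

\section{Introduction}\label{sec:intro}

Machine learning systems quantize gradients, weights, and caches to save memory and bandwidth. Rounding without bias lets errors average out, and an entropy encoder shrinks the result further~\cite{qsgd,suresh}. We ask how hard it is to find the best quantizer of this kind for a given vector $X\in\R^d$. The question is one-dimensional, and each of its two ingredients is well understood on its own.

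\textbf{Unbiased quantization without entropy encoding} is the Adaptive Stochastic Quantization (ASQ) problem. Among all real codebooks of size $s$, some MSE minimizer consists of input entries~\cite{zipml}. This turns ASQ into a shortest-path problem with Monge weights. It is solvable in $O(sd)$ time after sorting~\cite{quiver}, and general algorithms for such paths take near-linear time for every $s$~\cite{white,chilian}.

\textbf{Entropy encoding without unbiasedness} gives the classical entropy-constrained quantizer, usually designed by minimizing distortion plus a multiple of entropy~\cite{chou}. For scalar inputs, the cells are intervals and each is represented by its mean. The optimum over all real codebooks is again a shortest path and takes polynomial time to find~\cite{muresan}.

\textbf{Combining the two}, Ben Basat, Ben-Itzhak, Mitzenmacher, and Vargaftik~\cite{ecasq} introduced ECASQ, which minimizes the MSE of unbiased rounding subject to an entropy budget $H(\widehat X)\le b$. Their exact algorithm addresses the Lagrangian version, $\lambda$-ECASQ:
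\begin{equation}\label{eq:problem}
\min_{Q\subseteq P,\ |Q|\le s}\quad \MSE(Q,X)+\lambda\cdot H(\widehat X).
\end{equation}
They observe that an optimal codebook may use values outside $X$, so they take an alphabet $P$ of $p$ permissible values as part of the input, such as all numbers of a machine format. Their dynamic program (DP) takes $O(p^2s+d)$ time. For the alphabet of all $w$-bit numbers this is exponential in $w$, and for $P=\R$ the DP does not apply.

The two easier problems suggest a remedy: a structural lemma that locates the optimal values, as input entries and interval means do above. We prove that no efficient remedy exists unless $\mathrm{P}=\mathrm{NP}$. To our knowledge, no version of ECASQ was previously known to be NP-hard.

\begin{center}
\begin{tabular}{llll}
\hline
Rounding & Entropy & Values & Complexity\\
\hline
unbiased & ignored & all reals & polynomial~\cite{zipml,quiver}\\
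biased & Lagrangian & all reals & polynomial~\cite{muresan}\\
unbiased & Lagrangian & explicit list & polynomial~\cite{ecasq}\\
unbiased & Lagrangian & all reals or $w$-bit integers & NP-hard (Theorem~\ref{thm:main})\\
unbiased & budget, time-shared & all reals or $w$-bit integers & NP-hard (Corollary~\ref{cor:ts})\\
unbiased & budget, one codebook & the entries of $X$ & NP-hard (Theorem~\ref{thm:budget})\\
\hline
\end{tabular}
\end{center}

Earlier hardness results nearby draw on other sources of difficulty. White and Singal~\cite{white} reduce Max-Cut to choosing the correlations between rounding decisions for a fixed codebook; such correlations do not affect~\eqref{eq:problem}. Entropy minimization over couplings~\cite{kovacevic} and the information bottleneck~\cite{bruno} are NP-hard, but are not tied to the geometry of the line. Technically, the closest work is that of Del Pia and Khajavirad~\cite{delpia}, who reduce Subset Sum to box-constrained quadratic programs of treewidth two. Passing a running sum along a chain of variables is a standard idea in such reductions, and we use it too. Our difficulty is that we cannot choose the quadratic form. It has to arise from the MSE and the entropy, and it has to govern their \emph{global} minimum.

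\textbf{Proof Overview.}
We begin with a periodic input in which large clusters of entries alternate with a few isolated ones. Its optimal codebook has one value in each cluster, which we call an \emph{anchor}, and one halfway between consecutive clusters, which we call a \emph{link}. No entry is near a link, so a link can slide. Sliding it changes the frequencies of its two anchors, and this moves the best positions of the neighboring links. The links therefore carry a real number along the whole codebook.

Next, we split clusters into two halves a tiny distance apart. The cost is concave as an anchor moves between the halves, so the anchor makes a binary choice. We prove that no other arrangement of values is optimal, and we compute how these choices interact.

The interactions decay exponentially with distance, whereas a reduction from \Partition{} needs all items to interact on an equal footing. We overcome this by grouping anchors in threes. The three switch together, and their effects on the rest of the chain cancel, up to a remainder that we can prescribe on each side. With the right remainders, the cost of a choice of signs $\sigma_i$ is determined by $(\sum_i\sigma_ia_i)^2$, where the $a_i$ are the numbers to be partitioned.

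\section{Preliminaries}\label{sec:prelim}

As in~\cite{ecasq}, entries of $X$ may repeat, and sums over $X$ count multiplicities. A \emph{rule} assigns to each entry $x$ a finitely supported random variable $\widehat x$ with $\E[\widehat x]=x$. Its MSE is $\sum_{x\in X}\Var[\widehat x]$. The \emph{frequency} of a value $q$ is $f_q=\sum_{x\in X}\Pr[\widehat x=q]$, and $H(\widehat X)=-\sum_q (f_q/d)\log_2(f_q/d)$.

For a finite codebook $Q$ whose convex hull contains $X$, Stochastic Quantization (SQ) is the rule that rounds each $x$ to the nearest values $q\le x\le q'$ in $Q$. It has $\Var[\widehat x]=(q'-x)(x-q)$. Problem~\eqref{eq:problem} ranges over these rules.

It is convenient to use unnormalized frequencies and natural logarithms. Let $h(f)=-f\ln f$, with $h(0)=0$, and let $\theta=\lambda/(d\ln 2)>0$. We define the \emph{cost} of a rule as
\[
J=\MSE+\theta\sum_q h(f_q)=\MSE+\lambda H(\widehat X)-\lambda\log_2 d .
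\]
We repeatedly use subadditivity, $h(f+f')\le h(f)+h(f')$, and the tangent bound
\begin{equation}\label{eq:tangent}
h(f+e)\le h(f)-e(1+\ln f)\qquad (f>0,\ f+e\ge0).
\end{equation}

The following lemma lets us compare a codebook with arbitrary rules. Its convex-envelope step comes from~\cite[Appendix~E.3]{ecasq}; a proof is in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:exists}
The cost attains its minimum over all rules, and some minimizer is SQ with a codebook whose values all have positive frequency.
\end{lemma}

We call such a codebook \emph{optimal}. For $q\in Q$, let $q^-$ and $q^+$ be its neighbors in $Q$. Let $f_q^<$ and $f_q^>$ be the contributions to $f_q$ of the entries strictly below and strictly above $q$, and set
\[
\Gamma^\pm_q=|q^\pm-q|+\frac{\theta\ln(f_q/f_{q^\pm})}{|q^\pm-q|}.
\]
Deleting or moving a value gives two necessary conditions, also proved in Appendix~\ref{app:prelim}.

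\begin{lemma}\label{lem:local}
Let $Q$ be an optimal codebook.
\begin{enumerate}
\item[(a)] For all $a<q<c$ in $Q$, we have $(q-a)(c-q)\ge\theta\bigl(1+\ln(\min\{f_a,f_c\}/f_q)\bigr)$.
\item[(b)] For $q\in Q$ other than $\min X$, we have $f_q^>\,\Gamma_q^+\le(f_q-f_q^>)\,\Gamma_q^-$. For $q\in Q$ other than $\max X$, we have $f_q^<\,\Gamma_q^-\le(f_q-f_q^<)\,\Gamma_q^+$.
\end{enumerate}
If a neighbor in (b) does not exist, its coefficient is zero and the product is read as zero.
\end{lemma}

We reduce from \Partition~\cite{karp}: given positive integers $a_1,\ldots,a_m$ with sum $S$, decide whether $\sum_i\sigma_ia_i=0$ for some $\sigma\in\{\pm1\}^m$. The Exponential Time Hypothesis (ETH) implies that \Partition{} has no $2^{o(m)}$-time algorithm even when $\log S=O(m)$. This follows from the sparsification lemma~\cite{ipz} and the textbook reductions from 3-SAT through Subset Sum~\cite{clrs}, in which the number of integers and their length are linear in the size of the formula.

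\section{Hardness of Unrestricted ECASQ}\label{sec:main}

Let $P_w=\{0,1,\ldots,2^w-1\}$. Our main result separates integer codebooks on one side from all unbiased rules on the other, so it applies to every model in between.

\begin{theorem}\label{thm:main}
Given a \Partition{} instance with $m$ integers of sum $S$, one can compute in polynomial time a vector $X\in P_w^{\,d}$ and rationals $\lambda>0$ and $\tau$ of $O(w)$ bits, with $d=O(m)$ and $w=\Theta(m+\log S)$, such that:
\begin{enumerate}
\item[(1)] If the instance has a solution, SQ with some $Q\subseteq P_w$, $|Q|\le d$, has $\MSE+\lambda H(\widehat X)\le\tau-1$.
\item[(2)] Otherwise, every rule, with any number of real values, has $\MSE+\lambda H(\widehat X)\ge\tau+1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
For $P=P_w$ and for $P=\R$, with $s=d$ or with no size limit, it is NP-hard to compute the optimum of $\lambda$-ECASQ to within $1/2$. Under ETH, this cannot be done in time $2^{o(d+w)}$.
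\end{corollary}

For $P=P_w$, the DP of~\cite{ecasq} takes $p^2\cdot\mathrm{poly}(d,w)$ time, and Corollary~\ref{cor:main} excludes $p^{o(1)}\cdot\mathrm{poly}(d,w)$. So, under ETH, the dependence on the alphabet size can be improved by at most a constant factor in the exponent. Two further consequences hold unless $\mathrm{P}=\mathrm{NP}$. First, no polynomial-time procedure can list candidates that always include an optimal codebook, since we could run the DP on that list. Second, the optimum in Theorem~\ref{thm:main} is at most $d4^w+\lambda=2^{O(w)}$, so no $(1+\varepsilon)$-approximation runs in time $\mathrm{poly}(d,w,\log(1/\varepsilon))$.

We prove the theorem in the next two sections.

\section{The Chain Construction}\label{sec:chain}

Let $K=2^k$ be a large constant and set
\[
\theta=\frac1{\ln(4K)},\qquad\text{that is,}\qquad\lambda=\frac{d}{k+2}.
\]
A \emph{chain} has \emph{sites} $t=0,\ldots,n$, with centers $2t$ and \emph{widths} $\delta_t\in[0,K^{-4}]$, where $\delta_0=\delta_n=0$. Each site has a right half ($+$) and a left half ($-$), except that site $0$ has no left half and site $n$ has no right half. A half consists of
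\[
K-1\text{ \emph{heavy} entries at }2t\pm\delta_t
\qquad\text{and}\qquad
2\text{ \emph{light} entries at }2t\pm\frac{1-(K-1)\delta_t}{2}.
\]
Sites $0$ and $n$ each have $K$ more heavy entries at their centers. Thus $d=2n(K+1)+2K$.

The light entries are placed so that the distances from the $K+1$ entries of a half to its center always sum to $1$. As a result, the widths will limit how far the anchors move without changing the forces on them. We write $\bar\delta=\max_t\delta_t$.

\subsection{Locating the optimal codebook}

For $y=(y_0,\ldots,y_n)$ and $\xi=(\xi_1,\ldots,\xi_n)$, let $Q(\xi,y)$ consist of the anchors $A_t=2t+y_t$ and the links $B_t=2t-1+\xi_t$.

Our choice of $\theta$ makes exactly one link per gap worthwhile. An anchor has frequency about $2K$. A value of frequency $f$ in the middle of a gap saves about $f$ in MSE and adds about $\theta f(1+\ln(2K/f))$ to the entropy term. Since $\theta(1+\ln K)<1<\theta(1+\ln 2K)$, one value with $f=2$ pays for itself, while two values with $f=1$ do not. The next proposition excludes all other competitors as well (proof in Appendix~\ref{app:rigid}).

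\begin{proposition}\label{prop:rigid}
For all sufficiently large $K$, the following holds for every $n\ge1$ and all widths. Every optimal codebook of the chain is $Q(\xi,y)$ for some $\xi,y$ with $|y_t|\le\delta_t$ for all $t$ and $\norm{\xi}_\infty\le K^2\bar\delta$.
\end{proposition}

For example, when $n=1$ the entries are copies of $0,\frac12,\frac32,2$, and the unique optimal codebook is $\{0,1,2\}$. From here to the end of Section~\ref{sec:reduction}, $K$ is fixed, and constants in $O(\cdot)$ may depend on it.

\subsection{Expanding the cost}

Suppose that $|y_t|\le\delta_t$ and $\norm\xi_\infty\le1/4$. The right half of site $t-1$ lies in $[A_{t-1},B_t]$, and the left half of site $t$ lies in $[B_t,A_t]$. The expected numbers of entries rounded up and down to $B_t$ are therefore
\begin{equation}\label{eq:flows}
U_t=\frac{1-(K+1)y_{t-1}}{1+\xi_t-y_{t-1}},\qquad
D_t=\frac{1+(K+1)y_t}{1-\xi_t+y_t}.
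\end{equation}
With the convention $D_0=U_{n+1}=1$, the frequencies are
\begin{equation}\label{eq:freq}
f_{B_t}=U_t+D_t,\qquad f_{A_t}=2K+2-D_t-U_{t+1}.
\end{equation}

Let $T$ be the $n\times n$ tridiagonal matrix with diagonal entries $8K\ln K-2$ and with ones next to the diagonal. Let $\bar y\in\R^n$ have coordinates $\bar y_t=y_{t-1}+y_t$. Define
\[
\Psi(\xi,y)=\frac{\theta}{4K}\,\xi^{\mathsf T}T\xi-\beta\,\xi^{\mathsf T}\bar y-\gamma\norm y_2^2,
\]
where $\beta=K+1-\theta(K-1)\ln K>0$ and $\gamma=\theta(2K\ln K+K^2/2)>0$. Finally, with $o_x$ denoting the distance from $x$ to the center of its site, let
\[
J_0=2n-\sum_{x\in X}o_x^2+\theta\bigl((n+1)h(2K)+nh(2)\bigr).
\]
We use nonzero widths only at even sites, so that movable anchors interact only through the links. The next two lemmas are proved in Appendix~\ref{app:quadratic}.

\begin{lemma}\label{lem:expand}
Suppose that $\delta_t=0$ for odd $t$. If $|y_t|\le\delta_t$ for all $t$ and $\norm\xi_\infty\le K^2\bar\delta$, then the cost of $Q(\xi,y)$ is $J_0+\Psi(\xi,y)+O(n\bar\delta^3)$.
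\end{lemma}

Since $T$ is positive definite, we can minimize over the links. Define $\varphi>0$ by $2\cosh\varphi=8K\ln K-2$, and let
\[
u_t=\cosh\bigl((t+\tfrac12)\varphi\bigr),\qquad
v_t=\cosh\bigl((n-t+\tfrac12)\varphi\bigr),\qquad
\mu=\frac{4K\beta^2\tanh(\varphi/2)}{\theta\sinh((n+1)\varphi)} .
\]

\begin{lemma}\label{lem:eliminate}
Let $y$ be supported on the even sites in $\{1,\ldots,n-1\}$. The minimizer $\xi^*(y)$ of $\Psi(\cdot,y)$ is linear in $y$ and satisfies $\norm{\xi^*(y)}_\infty\le(K+1)\norm y_\infty$. The minimum is
\[
\psi(y)=-\sum_t\kappa_ty_t^2+\mu\sum_{r<t}u_rv_t\,y_ry_t,
\]
for explicit coefficients $\kappa_t>0$ that do not depend on the widths.
\end{lemma}

Together with Proposition~\ref{prop:rigid}, these lemmas show that the minimum cost over all rules is
\begin{equation}\label{eq:box}
J_0+\min\{\psi(y): |y_t|\le\delta_t\text{ for all }t\}+O(n\bar\delta^3).
\end{equation}

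\section{The Reduction from Partition}\label{sec:reduction}

The form $\psi$ depends only on $n$, so the whole instance must be encoded in the widths. Let $n=6m+1$.

\subsection{Building switches from three anchors}

Item $i\in\{1,\ldots,m\}$ is represented by a \emph{switch} $G_i=\{t-2,t,t+2\}$, where $t=6i-2$. We call $t$ its middle site and $t\pm2$ its outer sites. The switches partition the even sites in $\{1,\ldots,n-1\}$.

Both $u$ and $v$ satisfy the recurrence $u_{t-2}+u_{t+2}=2\cosh(2\varphi)\,u_t$. Hence displacements proportional to $(-1,\,2\cosh2\varphi,\,-1)$ do not interact with any site outside the switch. We perturb this pattern and set
\[
z_{t-2}=-1+\alpha_i,\qquad z_t=2\cosh2\varphi,\qquad z_{t+2}=-1+\alpha_i',
\]
where $\alpha_i,\alpha_i'$ solve $\alpha_iu_{t-2}+\alpha_i'u_{t+2}=\alpha_iv_{t-2}+\alpha_i'v_{t+2}=a_i/(2S)$. This gives
\begin{equation}\label{eq:moments}
\sum_{r\in G_i}z_ru_r=\sum_{r\in G_i}z_rv_r=\frac{a_i}{2S}.
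\end{equation}
The system for $\alpha_i,\alpha_i'$ has determinant
\[
u_{t-2}v_{t+2}-u_{t+2}v_{t-2}=-\sinh((n+1)\varphi)\sinh 4\varphi,
\]
and its four coefficients lie between $0$ and $\sinh((n+1)\varphi)$. Since $\sinh4\varphi\ge1$, Cramer's rule gives $|\alpha_i|,|\alpha_i'|\le1/2$.

\begin{lemma}\label{lem:switch}
Let $\eta=\mu/(8S^2)$ and
\[
C=-\sum_t\kappa_tz_t^2+\mu\sum_{i}\ \sum_{r<t\text{ in }G_i}u_rv_tz_rz_t-\eta\sum_ia_i^2 .
\]
Set $z_t=0$ outside the switches. For every $\delta>0$,
\[
\min\{\psi(y):|y_t|\le\delta|z_t|\text{ for all }t\}
=\delta^2\Bigl(C+\eta\min_{\sigma\in\{\pm1\}^m}\Bigl(\sum_i\sigma_ia_i\Bigr)^2\Bigr).
\]
\end{lemma}

\begin{proof}
The function $\psi$ is concave in each coordinate, so it has a minimizer $y_t=\delta\zeta_tz_t$ with $\zeta_t\in\{\pm1\}$. These signs minimize $\sum_{r<t}\omega_{rt}\zeta_r\zeta_t$, where $\omega_{rt}=u_rv_tz_rz_t$.

We claim that they agree within each switch. Let $Z=e^{(n+1)\varphi}$. Then $u_rv_t$ lies between $\frac14Ze^{-(t-r)\varphi}$ and $Ze^{-(t-r)\varphi}$. Also, $z_t\in[e^{2\varphi},2e^{2\varphi}]$ at middle sites and $z_t\in[-\frac32,-\frac12]$ at outer sites. So the weight $\omega$ between an outer site and its own middle site is at most $-Z/8$. Every other middle site is at least $4$ sites away. The remaining weights at an outer site therefore have total absolute value at most
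\[
2Z\Bigl(\frac94\sum_{j\ge1}e^{-2j\varphi}+3e^{2\varphi}\sum_{j\ge2}e^{-2j\varphi}\Bigr)\le11Ze^{-2\varphi}<\frac Z8,
\]
as $e^\varphi>40$ for $K\ge4$. If an outer sign disagreed with its middle sign, flipping it would lower the sum. This proves the claim.

Now give all sites of $G_i$ the sign $\sigma_i$. By~\eqref{eq:moments}, switches $i<j$ contribute $\delta^2\mu\,\sigma_i\sigma_ja_ia_j/(4S^2)=2\delta^2\eta\,\sigma_i\sigma_ja_ia_j$ to $\psi$. Summing over the pairs and adding the terms within switches gives the formula.
\end{proof}

\subsection{Rounding to integers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=2^{-c(m+\lceil\log_2S\rceil)}$ for a large integer constant $c$. Since $\eta\ge2^{-O(m)}/S^2$, we can make $n\delta/\eta$ smaller than any fixed positive constant. For each site $t$ in a switch, let $\delta_t$ be a multiple of $2\delta^2$ within $2\delta^2$ of $\delta|z_t|$. All other widths are zero. Then $\delta\le\bar\delta=O(\delta)$ and $\bar\delta\le K^{-4}$, and every entry of the chain is a multiple of $\delta^2$.

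The form $\Psi$ has $O(n)$ nonzero coefficients, all bounded. Moving coordinates of size $O(\delta)$ by $O(\delta^2)$ thus changes it by $O(n\delta^3)$. By Lemma~\ref{lem:eliminate}, the same holds for $\psi$. So by~\eqref{eq:box} and Lemma~\ref{lem:switch}, the minimum cost over all rules is
\begin{equation}\label{eq:final}
J_0+\delta^2C+\delta^2\eta\min_\sigma\Bigl(\sum_i\sigma_ia_i\Bigr)^2+O(n\delta^3).
\end{equation}
A codebook of multiples of $\delta^2$ also has cost~\eqref{eq:final}. Indeed, take a minimizer $y$ in~\eqref{eq:box} with $y_t=\pm\delta_t$, round $\xi^*(y)$ to multiples of $\delta^2$, and apply Lemma~\ref{lem:expand}. This codebook has $2n+1\le d$ values, all in $[0,2n]$.

For large $c$, both error terms are at most $\eta\delta^2/8$. The minimum over $\sigma$ is $0$ if the instance has a solution and at least $1$ otherwise. Let $\tau_0$ be a multiple of $\delta^4$ within $\eta\delta^2/8$ of
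\[
J_0+\delta^2C+\eta\delta^2/2+\lambda\log_2d .
\]
If there is a solution, our codebook has $\MSE+\lambda H\le\tau_0-\eta\delta^2/4$. If there is none, every rule has $\MSE+\lambda H\ge\tau_0+\eta\delta^2/4$.

Finally, multiply all entries and values by $\delta^{-2}$, and multiply $\lambda$ and $\tau_0$ by $\delta^{-4}$. The objective is multiplied by $\delta^{-4}$, so the margin becomes $\eta\delta^{-2}/4\ge1$. The entries and values become integers of $w=\Theta(m+\log S)$ bits. The reduction only evaluates explicit elementary expressions to $O(w)$ bits of accuracy, which takes polynomial time.
\end{proof}

\section{Hardness under an Entropy Budget}\label{sec:budget}

We now return from the multiplier $\lambda$ to the budget $b$.

\textbf{With time-sharing.}
Let $M(b)$ be the infimum of the average MSE over finite mixtures of codebooks from $P$ whose average entropy is at most $b$. By~\cite{ecasq}, mixtures of two codebooks suffice, and non-adjacent rounding does not help. The function $M$ is convex, so an algorithm that evaluates it also lets us minimize $M(b)+\lambda b$. This gives the following (proof in Appendix~\ref{app:ts}).

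\begin{corollary}\label{cor:ts}
In each setting of Corollary~\ref{cor:main}, computing $M(b)$ to within $2^{-w}$ is NP-hard under Turing reductions. Under ETH, it cannot be done in time $2^{o(d+w)}$.
\end{corollary}

\textbf{With a single codebook.}
Without time-sharing, the budget is a second source of hardness, which a short list of candidates does not remove. The proof is a much simpler knapsack-type argument, given in Appendix~\ref{app:budget}.

\begin{theorem}\label{thm:budget}
Given $X$ with distinct rational entries, an integer $s$, and rationals $b$ and $\tau$, it is NP-hard to decide whether some $Q\subseteq X$ with $|Q|\le s$ has $H(\widehat X)\le b$ and $\MSE(Q,X)\le\tau$.
\end{theorem}

The exact algorithm of~\cite{ecasq} thus makes two concessions, an explicit alphabet and a relaxed budget, and withdrawing either one makes the problem NP-hard.

\textbf{Scope of the bounds.}
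Our results concern exact and high-precision optimization. They do not exclude fast algorithms at any fixed accuracy, and they are asymptotic in the word length. We have not optimized $K$, and the best constant in the exponent of $p$ for the alphabet $P_w$ remains open.

\appendix

\section{Proofs of Lemmas~\ref{lem:exists} and~\ref{lem:local}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:exists}]
Take any rule, and set $c(q)=q^2-\theta\ln f_q$ for each value that it uses. By unbiasedness, its cost is $\sum_x(\E[c(\widehat x)]-x^2)$. Let $Q$ consist of the abscissas of the vertices of the lower convex envelope of the points $(q,c(q))$. Under SQ with $Q$, $\E[c(\widehat x)]$ equals the envelope at $x$. By Jensen's inequality, this is no larger than before. The new frequencies $f'$ satisfy $\sum_qh(f'_q)\le-\sum_qf'_q\ln f_q$ by Gibbs' inequality, so the cost has not increased. Deleting values of zero frequency leaves SQ unchanged, and at most $2d$ values remain.

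It remains to show that some rule attains the infimum. Take a minimizing sequence of rules with at most $2d$ values. Their MSEs are bounded, because $\sum_qh(f_q)\ge h(d)$. Pass to a subsequence in which the number of values is constant, each value converges in $[-\infty,\infty]$, and each rounding probability converges. If a value $q$ diverges, then $\Pr[\widehat x=q](q-x)^2$ stays bounded, so $\Pr[\widehat x=q]$ and $q\Pr[\widehat x=q]$ tend to zero. The finite limits therefore define an unbiased rule. Its MSE is at most the lower limit of the MSEs. The entropy term is continuous in the frequencies, and merging values with the same limit cannot increase it. Hence the limit rule is a minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
(a) Whenever the output is $q$, round it again without bias to $a$ or $c$. The MSE grows by $f_q(q-a)(c-q)$. By~\eqref{eq:tangent}, $\sum h(f)$ changes by at most $f_q\ln f_q-f_q(1+\ln\min\{f_a,f_c\})$. The cost cannot decrease, and dividing by $f_q$ gives the claim.

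(b) If $q\ne\min X$, we may move $q$ slightly to the right. Consider an entry $x$ with $\pi=\Pr[\widehat x=q]>0$. If $x\le q$, its variance has right derivative $\pi(q-q^-)$, and its probability moves from $q$ to $q^-$ at rate $\pi/(q-q^-)$. It therefore contributes $\pi\Gamma_q^-$ to the right derivative of $J$. In the same way, an entry $x>q$ contributes $-\pi\Gamma_q^+$. The total is nonnegative, which is the first inequality. The second is symmetric.
\end{proof}

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ and are uniform in $n$, the widths, and the site. In particular, $\theta=o(1)$ and $\theta\ln K=1-o(1)$.

Fix an optimal codebook $Q$ and let $F=\max_qf_q$. Site $t$ has $N_t\in\{2K-2,2K-1\}$ heavy entries. Let $V_t$ be their total variance and $g_t(q)$ their contribution to $f_q$, so that $\sum_qg_t(q)=N_t$.

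Consider rounding these entries by SQ with $\{2t-1,2t,2t+1\}$, while every other entry keeps its distribution. Their total variance becomes $O(K^{-3})$, and all but $O(K^{-3})$ of their mass goes to $2t$. This rule cannot cost less than $Q$. By subadditivity,
\begin{equation}\label{eq:reset}
V_t\le\theta\Bigl(h(N_t)+\sum_{q\in Q}\bigl[h(f_q-g_t(q))-h(f_q)\bigr]\Bigr)+o(1).
\end{equation}

\paragraph{Step 1: There is a value near every center.}
Mapping a single entry $x$ to itself cannot lower the cost either. By subadditivity and~\eqref{eq:tangent}, this gives
\[
\Var[\widehat x]\le\theta(1+\ln F)\le1+\theta\ln(F/K).
\]
Every interval of length $1$ contains $O(K)$ entries, and $\Pr[\widehat x=q]\le\min\{1,\Var[\widehat x]/(q-x)^2\}$. Summing over $x$ yields $F/K=O(2+\theta\ln(F/K))$, and hence $F=O(K)$.

Now \eqref{eq:reset} and~\eqref{eq:tangent} give $V_t\le\theta N_t(1+\ln(F/N_t))+o(1)=o(K)$. Some heavy entry of site $t$ thus has variance $o(1)$, so $Q$ has a value within $o(1)$ of $2t$.

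SQ never rounds an entry past a value of $Q$. Each value therefore receives mass from at most three sites, and so from at most $12$ light entries. A value within $1/8$ of $2t$ receives mass only from sites $t-1$, $t$, and $t+1$.

\paragraph{Step 2: The heavy entries of a site go mostly to one value.}
Define
\[
E_t=V_t+\theta\Bigl(\sum_qh(g_t(q))-h(N_t)\Bigr).
\]
Both summands are nonnegative. Let $E=\max_tE_t$, and let $t$ attain this maximum. We show that $E=O(1)$. With $I(e,e')=h(e)+h(e')-h(e+e')$, inequality~\eqref{eq:reset} reads
\begin{equation}\label{eq:excess}
E\le\sum_{q}\theta\,I\bigl(g_t(q),\,f_q-g_t(q)\bigr)+o(1).
\end{equation}
At most four terms are nonzero, since the heavy entries of a site occupy at most two points. We use two bounds on them. First, $I(e,e')\le(e+e')\ln2$. Second, if $e+e'\le F$, then $h\le1$ and~\eqref{eq:tangent} give
\[
\theta I(e,e')\le\theta+\theta(1+\ln F)\min\{e,e'\}\le o(1)+(1+o(1))\min\{e,e'\}.
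\]
There are three kinds of terms.
\begin{itemize}
\item If $q$ is farther than $1/8$ from every center, then $g_r(q)=O(V_r)=O(E)$ for every site $r$. So $f_q=O(1+E)$, and by the first bound the term is $o(1)\cdot(1+E)$.
\item If $q$ is within $1/8$ of $2t$, we apply the second bound with $f_q-g_t(q)\le12+g_{t-1}(q)+g_{t+1}(q)$, where absent sites contribute zero.
\item If $q$ is within $1/8$ of another center, we apply the second bound with $g_t(q)$.
\end{itemize}
In the last two cases, each $g_r(q)$ that appears has $r\in\{t-1,t,t+1\}$ and counts mass rounded over a distance of at least $1.8$. For each $r$, such mass totals at most $V_r/1.8^2\le E/3.24$. So~\eqref{eq:excess} gives $E\le(3/3.24+o(1))E+O(1)$, and $E=O(1)$.

For every site $t$, let its anchor $A_t$ be a value that maximizes $g_t$. Every other value has $g_t(q)\le N_t/2$, so
\[
E\ge\theta\sum_qg_t(q)\ln\frac{N_t}{g_t(q)}\ge\theta\,(N_t-g_t(A_t))\ln2 .
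\]
Hence $N_t-g_t(A_t)=O(\ln K)$. As $V_t=O(1)$, we also get $A_t=2t+O(K^{-1/2})$, so the anchors are distinct. With Step~1, this shows that
\begin{equation}\label{eq:sizes}
f_{A_t}=2K+O(\ln K),\qquad f_q=O(\ln K)\ \text{ for every value $q$ that is not an anchor.}
\end{equation}

\paragraph{Step 3: Each anchor lies within its cluster.}
Let $q\in Q$ satisfy $A_{t-1}<q<A_t$. By Lemma~\ref{lem:local}(a) and~\eqref{eq:sizes}, $(q-A_{t-1})(A_t-q)\ge1-o(1)$. Since $A_t-A_{t-1}=2+o(1)$, this forces
\begin{equation}\label{eq:middle}
q=2t-1+o(1).
\end{equation}
Consider the neighbor of an anchor on a side that faces another anchor. It is either that anchor, at distance $2+o(1)$, or a value as in~\eqref{eq:middle}, at distance $1+o(1)$. In the second case, the two light entries in between give it frequency at least $1-o(1)$. In both cases, \eqref{eq:sizes} gives $\Gamma=2+o(1)$ for that side of the anchor. If $A_0$ has a left neighbor or $A_n$ has a right neighbor, then~\eqref{eq:sizes} and the AM--GM inequality give $\Gamma\ge2-o(1)$ for that side.

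Suppose that $q=A_t<2t-\delta_t$. Then $q\ne\min X$, and all heavy entries of site $t$ lie above $q$. So $f_q^>\ge K$ and $f_q-f_q^>=O(\ln K)$, the latter being zero if $t=0$. Lemma~\ref{lem:local}(b) gives $K(2-o(1))\le O(\ln K)$, a contradiction. The case $A_t>2t+\delta_t$ is symmetric. Thus $A_t=2t+y_t$ with $|y_t|\le\delta_t$. In particular, $A_0=0$ and $A_n=2n$, and $Q\subseteq[0,2n]$ because all frequencies are positive.

\paragraph{Step 4: There is exactly one value between consecutive anchors.}
Suppose that $(A_{t-1},A_t)$ contains two or more values, and let $q$ be the smallest. By~\eqref{eq:middle}, no entry lies between them. So $q$ receives mass only from the right half of site $t-1$, and $f_q=1+o(1)$. Lemma~\ref{lem:local}(a) gives
\[
(1+K^{-4})^2\ge(q-A_{t-1})(A_t-q)\ge\theta\bigl(1+\ln2K-o(1)\bigr)=1+\theta\bigl(1-\ln2-o(1)\bigr).
\]
This is false for large $K$, since $K^{-4}=o(\theta)$.

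Suppose instead that the interval contains no value, and add $2t-1$ to $Q$. It gets frequency $f=2+o(1)$, all taken from the two anchors. Rounding the new value again to these anchors recovers the old rule, so the MSE drops by $f(1-y_{t-1})(1+y_t)$. By~\eqref{eq:tangent} and~\eqref{eq:sizes}, the cost changes by at most
\[
f\bigl(-1+O(K^{-4})+\theta(1+\ln K+o(1))\bigr)=-f\theta\bigl(\ln4-1-o(1)\bigr)<0,
\]
again a contradiction. Hence $Q=Q(\xi,y)$ with $\bar\xi:=\norm\xi_\infty=o(1)$.

\paragraph{Step 5: The links are displaced by at most $K^2\bar\delta$.}
No entry equals $B_t$, so Lemma~\ref{lem:local}(b) gives $U_t\Gamma^-_{B_t}=D_t\Gamma^+_{B_t}$. Let $\ell^-=\ln(f_{A_{t-1}}/f_{B_t})$ and $\ell^+=\ln(f_{A_t}/f_{B_t})$; both are $\ln K+o(1)$. By~\eqref{eq:flows}, the equation is
\[
\bigl(1-(K+1)y_{t-1}\bigr)\Bigl(1+\frac{\theta\ell^-}{(1+\xi_t-y_{t-1})^2}\Bigr)
=\bigl(1+(K+1)y_t\bigr)\Bigl(1+\frac{\theta\ell^+}{(1-\xi_t+y_t)^2}\Bigr).
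\]
Therefore,
\[
\frac{\ell^-}{(1+\xi_t)^2}-\frac{\ell^+}{(1-\xi_t)^2}=O(\bar\delta K\ln K).
\]
By~\eqref{eq:flows} and~\eqref{eq:freq}, each anchor has frequency $2K+O(\bar\xi+K\bar\delta)$, so $\ell^+-\ell^-=O(\bar\xi/K+\bar\delta)$. Moreover, $\ell^-\ge1$ and $|(1+\xi_t)^{-2}-(1-\xi_t)^{-2}|\ge4|\xi_t|$. Choosing $t$ with $|\xi_t|=\bar\xi$, we obtain
\[
4\bar\xi\le O(\bar\xi/K)+O(\bar\delta K\ln K).
\]
For large $K$, this implies $\bar\xi\le K^2\bar\delta$. \qed

\section{Proofs of Lemmas~\ref{lem:expand} and~\ref{lem:eliminate}}\label{app:quadratic}

Here $K$ is fixed again.

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Each half has $K+1$ entries and $\sum o_x=1$. The total variances of the right half of site $t-1$ and of the left half of site $t$ are therefore
\begin{align*}
\textstyle\sum(1+\xi_t-o_x)(o_x-y_{t-1})&=1+\xi_t+y_{t-1}-(K+1)y_{t-1}(1+\xi_t)-\textstyle\sum o_x^2,\\
\textstyle\sum(1-\xi_t-o_x)(o_x+y_t)&=1-\xi_t-y_t+(K+1)y_t(1-\xi_t)-\textstyle\sum o_x^2 .
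\end{align*}
When we sum over $t$, the linear terms cancel because $y_0=y_n=0$. Thus
\begin{equation}\label{eq:mse}
\MSE=2n-\sum_{x\in X}o_x^2-(K+1)\,\xi^{\mathsf T}\bar y .
\end{equation}

Next, \eqref{eq:flows} gives
\begin{align*}
U_t-1&=-(\xi_t+Ky_{t-1})+(\xi_t+Ky_{t-1})(\xi_t-y_{t-1})+O(\bar\delta^3),\\
D_t-1&=(\xi_t+Ky_t)+(\xi_t+Ky_t)(\xi_t-y_t)+O(\bar\delta^3).
\end{align*}
Put $\xi_0=\xi_{n+1}=0$. By~\eqref{eq:freq},
\[
f_{A_t}-2K=\xi_{t+1}-\xi_t+O(\bar\delta^2),\qquad f_{B_t}-2=K(y_t-y_{t-1})+O(\bar\delta^2).
\]
The total frequency that moves from the anchors to the links is
\[
L=\sum_{t=1}^n(f_{B_t}-2)=2\norm\xi_2^2+(K-1)\,\xi^{\mathsf T}\bar y-2K\norm y_2^2+O(n\bar\delta^3).
\]
Since $h'(2)-h'(2K)=\ln K$ and $h''(f)=-1/f$, Taylor's theorem gives
\begin{align*}
\sum_qh(f_q)={}&(n+1)h(2K)+nh(2)+L\ln K\\
&-\frac1{4K}\sum_{t=0}^n(\xi_{t+1}-\xi_t)^2-\frac{K^2}4\sum_{t=1}^n(y_t-y_{t-1})^2+O(n\bar\delta^3).
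\end{align*}
The last sum equals $2\norm y_2^2$, because $y$ vanishes at odd sites and at both ends. Multiplying by $\theta$ and adding~\eqref{eq:mse} gives $J_0+\Psi(\xi,y)+O(n\bar\delta^3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eliminate}]
The minimizer and the minimum are
\[
\xi^*(y)=\frac{2K\beta}{\theta}\,T^{-1}\bar y,\qquad
\psi(y)=-\frac{K\beta^2}{\theta}\,\bar y^{\mathsf T}T^{-1}\bar y-\gamma\norm y_2^2 .
\]
By diagonal dominance, $\norm{T^{-1}}_\infty\le1/(8K\ln K-4)$. Since $\beta\le K+1$ and $4K\ln4K\le8K\ln K-4$ for large $K$, the bound on $\xi^*$ follows.

Write $\bar y=\sum_ty_t(e_t+e_{t+1})$ in the standard basis, and let $R_{rt}=(e_r+e_{r+1})^{\mathsf T}T^{-1}(e_t+e_{t+1})$. The diagonal coefficients are $\kappa_t=\gamma+K\beta^2R_{tt}/\theta>0$. For the others, we use
\[
(T^{-1})_{ij}=(-1)^{i+j}\,\frac{\sinh(i\varphi)\,\sinh((n+1-j)\varphi)}{\sinh\varphi\,\sinh((n+1)\varphi)}\qquad(i\le j),
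\]
which is verified by multiplying by $T$. For even $r<t$, it gives
\[
R_{rt}=\frac{\bigl[\sinh(r\varphi)-\sinh((r+1)\varphi)\bigr]\bigl[\sinh((n+1-t)\varphi)-\sinh((n-t)\varphi)\bigr]}{\sinh\varphi\,\sinh((n+1)\varphi)}
=-\frac{2\tanh(\varphi/2)\,u_rv_t}{\sinh((n+1)\varphi)} .
\]
The coefficient of $y_ry_t$ in $\psi$ is $-2K\beta^2R_{rt}/\theta=\mu u_rv_t$.
\end{proof}

\section{Details for Hardness under an Entropy Budget}

\subsection{Proof of Corollary~\ref{cor:ts}}\label{app:ts}

Take the instance of Theorem~\ref{thm:main}, and let $\Phi(b)=M(b)+\lambda b$ on $[2,\log_2d]$. If the \Partition{} instance has no solution, then $\Phi\ge\tau+1$ everywhere. Otherwise, consider the codebook built in the proof of the theorem. It has at most $d$ values, each of frequency at most $2K+2\le d/7$. Its entropy thus lies in the interval, and $\min\Phi\le\tau-1$.

The function $M$ is convex, nonincreasing, and nonnegative, and $M(1)\le d4^w$ by using the codebook $\{\min X,\max X\}$. So $\Phi$ is convex and $2^{O(w)}$-Lipschitz on the interval. We run ternary search: estimate $\Phi$ at the two trisection points, and discard the outer third next to the larger estimate. If the estimates have error at most $2^{-w}$, convexity shows that a round raises the minimum over the remaining interval by at most $2\cdot2^{-w}$. After $O(w)$ rounds, one more evaluation gives $\min\Phi$ to within $O(w2^{-w})$. For large $w$ this is less than $1$, which decides the instance. \qed

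\subsection{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

Take a \Partition{} instance, and assume that $S$ is even. Let $\varepsilon=1/(100S^2)$ and $\varepsilon_i=\varepsilon a_i$. Block $i$ of $X$ consists of the four entries $4i+\{0,\,1,\,1+\varepsilon_i,\,3\}$, so $d=4m$. Set $s=3m$ and $\tau=3\varepsilon S/2<1$.

If a codebook $Q\subseteq X$ omits an endpoint of a block, or both of its inner entries, then it is infeasible or some entry has variance at least $1$. A codebook with $|Q|\le s$ and MSE at most $\tau$ therefore contains both endpoints and exactly one inner entry of every block. For a codebook of this form, let $S'$ be the sum of $a_i$ over the blocks in which the larger inner entry is chosen.

The frequencies in block $i$ are $1$, $1+\pi_i$, and $2-\pi_i$ in some order. If the larger inner entry is chosen, the block has MSE $\varepsilon_i$ and $\pi_i=\varepsilon_i/(1+\varepsilon_i)$. Otherwise, it has MSE $\varepsilon_i(2-\varepsilon_i)$ and $\pi_i=\varepsilon_i/2$. By Taylor's theorem, $(h(1+\pi)+h(2-\pi))/\ln2$ lies between $-2+\pi-2\pi^2$ and $-2+\pi$ for $\pi\in[0,1]$. Since $\sum_i\varepsilon_i^2\le\varepsilon/100$,
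\[
\MSE=\varepsilon(2S-S')-\rho,\qquad
d\cdot H(\widehat X)=d\log_2d-2m+\frac{\varepsilon(S+S')}2-\rho',
\]
with $0\le\rho,\rho'\le3\varepsilon/100$. Choose a rational $b$ such that $db$ exceeds $d\log_2d-2m+3\varepsilon S/4$ by an amount in $[0,\varepsilon/4]$. As $S'$ and $S/2$ are integers, $H(\widehat X)\le b$ holds exactly when $S'\le S/2$, and $\MSE\le\tau$ holds exactly when $S'\ge S/2$. Both can hold if and only if the \Partition{} instance has a solution. \qed

\end{document}
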